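\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\alg}{\textsf{SPOM}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\subopt}{\mathrm{SubOpt}}
\newcommand{\piE}{\pi^{\mathrm E}}
\allowdisplaybreaks

\title{Self-Play Occupancy Matching:\\
{\Large Near-Minimax Imitation Learning with Known Dynamics in Polynomial Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study imitation learning from $N$ demonstrations in a Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$ and known dynamics. For a deterministic expert, the best published $1/N$ bound on the expected suboptimality is $O(SH^{3/2}/N)$, while the lower bound is $\Omega(SH/N)$. Efficient learners that close this gap have been given only for MDPs with at most four states. We propose \alg, a polynomial-time algorithm whose expected suboptimality is $O(SH\log^3(NSAH)/N)$ on every MDP and for every reward. If the expert is optimal, the same rate holds with any constant confidence. If the expert is stochastic or history-dependent, the bound grows by at most a factor $A$. The algorithm adapts self-play with an adversarial critic from offline alignment. A multiscale critic bounds the noise of comparing a demonstration with the learner's own rollout. This bound is small only on average under the learner's policies, and a no-regret actor transfers the guarantee to the unknown expert.
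\end{abstract}

\section{Introduction}

An imitation learner observes $N$ trajectories of an expert, never observes a reward, and must return a policy that earns about as much as the expert does. Its main difficulty is the horizon, since one wrong action can cost reward at every later step. When the dynamics are unknown, this compounding cannot be avoided. The minimax expected suboptimality in tabular MDPs is then of order $SH^2/N$ \citep{rajaraman2020}.

A learner that knows the dynamics can plan to compensate for its mistakes. For deterministic experts, \citet{rajaraman2020} proved that their algorithm \textsf{Mimic-MD} has expected suboptimality $O(\min\{H\sqrt{S/N},SH^{3/2}/N\})$, and they gave a lower bound of order $SH/N$. \citet{rajaraman2021} implemented \textsf{Mimic-MD} in polynomial time. They also showed that every learner loses $\Omega(H^{3/2}/N)$ with constant probability on some instance.

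This last bound leaves two cases open. It does not apply to the expected suboptimality, because a learner may also outperform an imperfect expert. Nor does it apply when the expert is optimal. \citet{rajaraman2021} obtained better rates with efficient learners for one particular four-state MDP and for three-state MDPs with terminal rewards. Their work raises the question we answer here: \emph{can an efficient learner attain the rate $SH/N$ on every MDP?}

We show that it can, up to logarithmic factors, using an algorithm that we call Self-Play Occupancy Matching (\alg). Our starting point is the alignment method \textsf{SPAC} of \citet{ji2024}. There, a critic minimizes a regularized objective that is \textbf{averaged under the learner's own policy}, self-generated samples are scored against the data, and a mirror descent actor converts the on-average guarantee into one against an unknown comparator. We give the critic a different job. It puts a price on the noise of estimating the difference between the expert's occupancy and the learner's. The result is an almost unbiased estimate of the expert's occupancy that is itself the occupancy of a policy.

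Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item We give a \textbf{polynomial-time} learner with expected suboptimality $\widetilde O(SH/N)$ for every deterministic expert. This matches the lower bound up to logarithmic factors. For optimal experts the rate also holds with any constant confidence.
\item The guarantee extends to stochastic and history-dependent experts, with rate $\widetilde O(SAH/N)$ in general and $\widetilde O(SH/N)$ for rewards that depend only on the state. The $1/N$ bound of \citet{rajaraman2020} for stochastic experts is $\widetilde O(SH^2/N)$.
\item We construct a critic whose basis is local in time at every dyadic scale. Its best response is a convex program, and its total complexity is $\widetilde O(SH)$ when the expert is deterministic.
\end{enumerate}

\subsection*{Related Work}

\paragraph{Statistical limits of imitation.} The closest works are those of \citet{rajaraman2020,rajaraman2021}. The idea of improving on $H^{3/2}$ through nearly unbiased learners comes from the latter. \citet{swamy2022} carry the $H^{3/2}/N$ rate over to function approximation, and \citet{xu2023} attain it with dynamics learned by exploration. \citet{foster2024} give a sharp analysis of behavior cloning, whose tabular rate remains quadratic in $H$. Fast rates for regularized formulations of inverse reinforcement learning and adversarial imitation are studied by \citet{schlaginhaufen2026} and \citet{zhou2026}. Our performance criterion is unregularized.

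\paragraph{Self-play and adversarial critics.} Imitation by matching feature expectations, and its formulation as a game, go back to \citet{abbeel2004} and \citet{syed2007}. On-average pessimism was developed for offline reinforcement learning by \citet{xie2021} and \citet{cheng2022}, and \citet{ji2024} turned it into a self-play method. Choosing a forecast so that a test statistic cannot grow is the principle of defensive forecasting \citep{vovk2005}. Replacing an exact fixed point by a random no-regret iterate is studied in general by \citet{zhang2025}.

\paragraph{Other tools.} We use potential-based reward shaping \citep{ng1999}, the nested dissection ordering of \citet{george1973}, and a stopped version of the doubly robust estimator \citep{jiang2016}. The critic's weights are a multiscale relative of Lewis weights \citep{cohen2015,lee2019}. Nonnegativity is enforced by the Prod update of \citet{cesa2007}.

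\paragraph{Notation.} Products, quotients and inequalities between vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $x_+,x_-\ge0$ for the positive and negative parts of $x$. The symbol $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\log(NSAH)$.

\section{Preliminaries}

\paragraph{MDPs and flows.} The MDP has $S$ states, $A\ge2$ actions, horizon $H$, initial distribution $\rho$ and transition kernels $P_h$. Let $\cZ$ be the set of triples $j=(h,s,a)$. The \emph{occupancy} $d^\pi\in\RR^{\cZ}$ of a policy $\pi$ gives the probability that $(s_h,a_h)=(s,a)$. Every history-dependent policy has the same occupancy as some Markov policy.

A \emph{flow of mass $t$} is a vector $x\in\RR^{\cZ}$, possibly with negative entries, that satisfies
\[
\sum_a x(1,s,a)=t\rho(s),\qquad \sum_{a'} x(h+1,s',a')=\sum_{s,a}x(h,s,a)P_h(s'\mid s,a).
\]
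Occupancies are the nonnegative flows of mass one. We call a flow of mass zero a \emph{circulation}. For functions $V_1,\dots,V_H$ on states, set $V_{H+1}=0$ and
\[
(\partial V)(h,s,a):=P_hV_{h+1}(s,a)-V_h(s).
\]
Collecting the coefficient of each $V_h(s)$ shows that $x$ is a circulation if and only if $\ip{\partial V}{x}=0$ for all $V$.

\paragraph{Imitation with known dynamics.} The learner knows $\rho$ and $P$, and receives $N$ independent state--action trajectories of an expert $\piE$. For an unknown reward $r^\star\in[0,1]^{\cZ}$, the suboptimality of its output is
\[
\subopt(\widehat\pi):=\ip{r^\star}{d^{\piE}-d^{\widehat\pi}}.
\]
The expectation of this quantity is small for every reward exactly when $\EE[d^{\widehat\pi}]$ is close to $d^{\piE}$ in $\ell_1$. The empirical occupancy is unbiased, but it is usually not the occupancy of any policy, and projecting it onto the set of occupancies creates bias.

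\section{Self-Play Occupancy Matching (\alg)}\label{sec:alg}

The algorithm takes $n$ demonstrations and a set $\cJ\subseteq\cZ$ of triples to be matched. It maintains a flow $x$ and an error vector $W$ such that, on $\cJ$, the sum $x+W$ is unbiased for the total occupancy demonstrated so far.

In each round it selects a policy $\sigma$ and adds $d^\sigma$ to $x$. It then compares the next demonstration with a rollout of $\sigma$ and splits the estimated difference of occupancies into two parts. One is a circulation $u$, which is added to $x$. The other is a remainder $w$, which is added to $W$. At the end, $W$ must be small and $x$ must be nearly nonnegative. The critic's task is to balance these two requirements.

\paragraph{A multiscale basis.} Let $\cV$ be the space of pairs $v=(r,V)$, where $r\in\RR^{\cZ}$ vanishes outside $\cJ$ and $V=(V_1,\dots,V_H)$. Write $r(v):=r$ for the reward and $q(v):=r+\partial V$ for the shaped reward. Let $\cV_0$ be the subspace on which $r=0$. Each positive vector $\kappa\in\RR^{\cZ}$ defines an inner product
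\begin{equation}\label{eq:inner}
\ip{v}{v'}_\kappa:=\ip{r(v)}{r(v')}+\sum_{j}\kappa_j\,q(v)_j\,q(v')_j .
\end{equation}
It is positive definite, because $\partial V=0$ forces $V=0$ by backward induction.

We group the coordinates of $\cV$ into \emph{blocks}. Each block $b$ has a \emph{window} $I_b$ of time steps, of length $L_b:=|I_b|$.
\begin{itemize}
\item For each $h\le H$, the reward coordinates at step $h$ form a block with window $\{h\}$.
\item For each $m\le H$, the $S$ coordinates of $V_m$ form a block with window $[m-\ell(m),\,m+\ell(m)-1]\cap[1,H]$. Here $\ell(m)$ is the largest power of two dividing $m$.
\end{itemize}
The reward blocks form the first \emph{level}. The blocks $V_m$ with $\ell(m)=1,2,4,\dots$ form the subsequent levels. There are $K:=\lfloor\log_2H\rfloor+2$ levels. Windows within a level are disjoint, and a window that meets one of a higher level is contained in it.

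Order the coordinates level by level and block by block. Gram--Schmidt under \eqref{eq:inner} gives an orthonormal basis $(v^k)$ of $\cV$. Applied to the $V$ coordinates alone, it gives an orthonormal basis $(g^k)$ of $\cV_0$. Let $\lambda_k$ and $\lambda^0_k$ be the squared norms of these vectors before normalization, and set $L_k:=L_b$ for $k\in b$. Define
\begin{equation}\label{eq:F}
F(\kappa):=\sum_kL_k\log\lambda_k+\sum_kL_k\log\lambda_k^0,
\qquad
\beta_j:=\Big(\sum_kL_k\,q(v^k)_j^2+\sum_kL_k\,q(g^k)_j^2\Big)^{1/2}.
\end{equation}
The sum of $L_k$ over both bases is at most $D:=|\cJ|+2SHK$.

\paragraph{Scoring a trajectory.} Fix a block $b$ with window $[h_0,h_1]$, and let $B=\sqrt{L_b}$. Stack the reward parts and the $V$ parts of $(v^k)_{k\in b}$ into vector-valued functions $R_b$ and $V_b$. Set
\[
\bar V_b:=V_b\,\mathbf 1\{\|V_b\|\le2B\},\qquad \bar Q_b:=R_b+\partial\bar V_b .
\]
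Given a trajectory $\tau$, write $j_h=(h,s_h,a_h)$. Let $h_*$ be the first $h\in[h_0,h_1]$ at which $\|V_b(h,s_h)\|>2B$ or $\sum_{h_0\le h'<h}\|\bar Q_b(j_{h'})\|>B$. If there is none, let $h_*=h_1+1$. The score of $\tau$ is
\begin{equation}\label{eq:zeta}
\zeta_b(\tau):=\sum_{h_0\le h<h_*}\bar Q_b(j_h)+\sum_{h_*\le h\le h_1}R_b(j_h)-\bar V_b(h_*,s_{h_*}).
\end{equation}
Thus the score uses shaped rewards while they are small and raw rewards afterwards. Let $\zeta(\tau)$ concatenate the scores of all blocks.

\paragraph{Splitting a score.} For a coefficient vector $z$, let $v(z):=\sum_kz_kv^k$. With $\Pi_0$ the orthogonal projection onto $\cV_0$ under \eqref{eq:inner}, define the linear maps
\begin{equation}\label{eq:split}
w(z):=r(v(z)),\qquad u(z):=\kappa\,q\big(v(z)-\Pi_0v(z)\big).
\end{equation}

\paragraph{The critic.} We use the constants
\[
X=4nSAH,\quad \Lambda=\log X,\quad \gamma=X^{-2},\quad \eta=10\Lambda,\quad \alpha=\frac1{3200\Lambda^3},\quad \epsilon=\frac{\alpha}{1000\sqrt K}.
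\]
Note that $\Lambda\ge1$ and $K\le2\Lambda$. Let $c$ be the learner's cumulative occupancy, including its current policy, and let $\omega$ be a vector of lower bounds. The critic chooses $\kappa=c^2/\nu$ by solving
\begin{equation}\label{eq:critic}
\min_{\nu\ge\omega}\ \Phi_c(\nu),\qquad \Phi_c(\nu):=\epsilon^2\|\nu\|_1+F(c^2/\nu).
\end{equation}
We call $\nu/c$ the critic's \emph{price}. Since $\|\nu\|_1=\ip{\nu/c}{c}$, the objective is the total price under the learner's own occupancy plus a regularizer. A vector $\nu$ is \emph{admissible} if $\omega_j\le\nu_j\le\max\{\omega_j,D/\epsilon^2\}$ for all $j$ and $\Phi_c(\nu)$ is within $\epsilon^2\gamma$ of the minimum in \eqref{eq:critic}.

\paragraph{The actor.} The actor runs policy mirror descent on a reward with two parts. The first is the drift of the potential $\|W\|^2+\|p\|_1$, where $p_j$ grows when corrections remove mass from triple $j$. The second is the critic's price. Algorithm~\ref{alg:main} gives the details. There $\mathsf Q^\sigma_f$ is the action-value function of $\sigma$ for reward $f$, and $e_k$ is the $k$th unit vector. We take $G=C_1X^6$, with the absolute constant $C_1$ of Lemma~\ref{lem:time}, and
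\[
T=\lceil2n^2H^4G^2\log A\rceil,\qquad \xi=\frac{1}{HG}\sqrt{\frac{2\log A}{T}} .
\]

\begin{algorithm}[t]
\caption{Self-Play Occupancy Matching (\alg)}\label{alg:main}
\textbf{Input:} demonstrations $\tau_1,\dots,\tau_n$, dynamics $(\rho,P)$, target set $\cJ$.
\begin{algorithmic}[1]
\State $x\gets0$; \ $W\gets0$; \ $c,\omega,p\gets\gamma\mathbf 1$;
\For{round $i=1,\dots,n$}
  \State $\widetilde p_j\gets p_j\mathbf 1\{p_j\le X^3\}$ for all $j$; \ $\sigma_1\gets$ the uniform policy;
  \For{iteration $t=1,\dots,T$}
    \State $c_t\gets c+d^{\sigma_t}$; find an admissible $\nu_t$ for $(c_t,\omega)$; \Comment{critic}
    \State form the bases and the maps $w,u$ for $\kappa_t=c_t^2/\nu_t$;
    \State $\psi_t(z):=2\ip{W}{w(z)}-\eta\ip{\widetilde p}{u(z)/c_t}$; \ $\theta_t\gets\sum_k\psi_t(e_k)\,r(v^k)$;
    \State $f_t\gets\theta_t+\alpha\nu_t/c_t$;
    \State $\sigma_{t+1}(a\mid h,s)\propto\sigma_t(a\mid h,s)\exp\big(\xi\,\mathsf Q^{\sigma_t}_{f_t}(h,s,a)\big)$; \Comment{actor}
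  \EndFor
  \State draw $t$ uniformly from $\{1,\dots,T\}$, and use the maps $\zeta,w,u$ of $\kappa_t$ below;
  \State generate $\tau'\sim\sigma_t$; \ $z\gets\zeta(\tau_i)-\zeta(\tau')$;
  \State $x\gets x+d^{\sigma_t}+u(z)$; \ $W\gets W+w(z)$; \ $c\gets c_t$;
  \State $y\gets u(z)/c$; \ $p\gets p-\eta\widetilde p\,y+\gamma\mathbf 1$; \ $\omega\gets\omega\,(1+2\eta^2y^2)$;
\EndFor
\State \Return $\widehat\pi(a\mid h,s)\propto x_+(h,s,a)$, chosen arbitrarily where $x_+(h,s,\cdot)=0$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees of \alg}

The main theorem allows each demonstration to come from a different demonstrator.

\begin{assumption}[Demonstrations]\label{assum:demo}
Given $\tau_1,\dots,\tau_{i-1}$, the trajectory $\tau_i$ is a rollout of some policy $\pi_i$ in the known MDP. The policy $\pi_i$ may be stochastic and history-dependent, and it may depend on the earlier trajectories.
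\end{assumption}

Running time is measured in real arithmetic operations. We count a square root, exponential, logarithm or uniform random draw as one operation.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{assum:demo} holds, and let $\bar d:=\EE[\frac1n\sum_id^{\pi_i}]$. For every fixed $\cJ\subseteq\cZ$, \alg{} runs in time polynomial in $(S,A,H,n)$ and returns a Markov policy $\widehat\pi$ with
\[
\sum_{j\in\cJ}\big|\EE[d^{\widehat\pi}_j]-\bar d_j\big|=O\left(\frac{(|\cJ|+SH)\log(2H)\log^2(nSAH)}{n}\right).
\]
\end{theorem}

For a single expert, we let $\cJ$ be the set of triples seen in the first $\lfloor N/2\rfloor$ demonstrations and run \alg{} on the rest.

\begin{corollary}\label{cor:main}
Let $\mathsf m:=\sum_j\min\{1,Nd_j^{\piE}\}$ and $\varepsilon_N:=C(\mathsf m+SH)\log^3(NSAH)/N$, where $C$ is a suitable absolute constant. For every expert and every reward, this polynomial-time learner satisfies $\EE[\subopt(\widehat\pi)]\le\varepsilon_N$. Moreover:
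\begin{enumerate}[label=(\alph*)]
\item For a deterministic Markov expert, $\varepsilon_N=\widetilde O(SH/N)$. For any expert, $\varepsilon_N=\widetilde O(SAH/N)$.
\item If the expert is optimal for $r^\star$, then $\subopt(\widehat\pi)\le\varepsilon_N/\delta$ with probability at least $1-\delta$.
\item If $r^\star(h,s,a)$ does not depend on $a$, a variant of the learner has $\EE[\subopt(\widehat\pi)]=\widetilde O(SH/N)$ for every expert.
\end{enumerate}
\end{corollary}

For $S\ge2$, every learner has expected suboptimality $\Omega(\min\{H,SH/N\})$ on some instance with a deterministic expert \citep{rajaraman2020}. Appendix~\ref{app:cor} recalls the short argument, in which the expert is also optimal. The rate for deterministic experts is therefore minimax up to logarithmic factors.

\paragraph{Proof sketch.} Write $\Psi=\|W\|^2+\|p\|_1$. The critic's price bounds the second moment of the score difference $z$ under any demonstrator $\pi$. Up to a negligible term, one round therefore satisfies
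\[
\EE\big[\Psi^{\rm new}-\Psi^{\rm old}+\|z\|^2\big]\le\underbrace{\ip{f_t}{d^{\pi}-d^{\sigma_t}}}_{\text{actor's regret}}+\underbrace{2\alpha\ip{\nu_t/c_t}{d^{\sigma_t}}}_{\text{price under the learner}} .
\]
The first term averages to at most $1/n$ over the self-play iterates. The second does not involve $\pi$, and its sum over rounds telescopes through the value of \eqref{eq:critic}. A window of length $L$ contributes $\widetilde O(SL)$ to this sum, because only $S$ numbers pass through its midpoint. Each level thus contributes $\widetilde O(SH)$. When $|\cJ|\le SH$ we obtain $\EE\|W\|^2=\widetilde O(SH)$, and hence $\EE\|W\|_1=\widetilde O(SH)$. The same inequality bounds $p$ and $\omega$, which shows that $x$ is nearly nonnegative. The full proof is in Appendix~\ref{app:main}.

\paragraph{Bias and fluctuation.} Corollary~\ref{cor:main} is consistent with the constant-probability lower bound $\Omega(H^{3/2}/N)$ of \citet{rajaraman2021}. On their hard instances the value of $\widehat\pi$ must fluctuate by that amount. Our result shows that these fluctuations can be centered to within $\widetilde O(H/N)$. An optimal expert cannot be outperformed, so in that case small bias also limits the fluctuations.

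\paragraph{Connection to on-average pessimism.} As in \textsf{SPAC}, the critic is controlled only on average under the learner. Its price may be large on triples that the learner has avoided, and the learner does not know how often the expert visits them. The actor's no-regret property replaces this knowledge. A high price along the expert's trajectories is either offset by a favorable drift of the potential or also paid by the actor, whose total payments are bounded.

\section{Conclusion}

With known dynamics, a polynomial-time learner can imitate any deterministic expert with expected suboptimality $\widetilde O(SH/N)$, so compounding errors cost only logarithmic factors in expectation. The result has three limitations. The polynomial in the running time is large, and we report no experiments. For optimal experts, the dependence on the confidence level is $1/\delta$ instead of $\log(1/\delta)$. For stochastic experts with action-dependent rewards, our bound can exceed the lower bound by a further factor of $A$.

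\clearpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Supporting Lemmas}

The first lemma is the standard regret bound for policy mirror descent \citep{evendar2009}.

\begin{lemma}\label{lem:md}
If $\|f_t\|_\infty\le G$ for all $t$, the actor's iterates satisfy $\frac1T\sum_t\ip{f_t}{d^\pi-d^{\sigma_t}}\le1/n$ for every policy $\pi$.
\end{lemma}

\begin{proof}
We may take $\pi$ to be Markov. The performance difference identity \citep{kakade2002} gives
\[
\ip{f_t}{d^\pi-d^{\sigma_t}}=\sum_{h,s}\Pr\nolimits_\pi[s_h=s]\,\ip{\pi(\cdot\mid h,s)-\sigma_t(\cdot\mid h,s)}{\mathsf Q^{\sigma_t}_{f_t}(h,s,\cdot)}.
\]
At each $(h,s)$ the actor runs exponential weights on gains in $[-HG,HG]$. For any sequence of such gains, its regret is at most $\log A/\xi+\xi TH^2G^2/2=HG\sqrt{2T\log A}$ \citep[Theorem~2.2]{cesa2006}. Summing over $h$ and using the definition of $T$ completes the proof.
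\end{proof}

\begin{lemma}\label{lem:round}
If $x$ is a flow of mass $n$ and $\pi(\cdot\mid h,s)\propto x_+(h,s,\cdot)$, then $\|x-nd^\pi\|_1\le2H\|x_-\|_1$.
\end{lemma}

\begin{proof}
Let $x(h,s)$ and $x_-(h,s)$ denote the sums of $x$ and $x_-$ over actions. Then $x_+(h,s,\cdot)=(x(h,s)+x_-(h,s))\,\pi(\cdot\mid h,s)$, and so
\[
\|x(h,s,\cdot)-x(h,s)\pi(\cdot\mid h,s)\|_1\le2x_-(h,s).
\]
Let $\delta_h$ be the $\ell_1$ distance between $x$ and $nd^\pi$ at step $h$, with $\delta_0=0$. By the flow equations, the state marginals at step $h$ are within $\delta_{h-1}$ of each other. Hence $\delta_h\le\delta_{h-1}+2\sum_sx_-(h,s)$, and every $\delta_h$ is at most $2\|x_-\|_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

A superscript $i$ denotes the value of a variable at the end of round $i$, and a superscript $0$ its initial value. Let $\sigma^i,\nu^i,\kappa^i$ belong to the iterate drawn in round $i$, and put $d^i:=d^{\sigma^i}$. Then $c^i=c^{i-1}+d^i$, and $\nu^i$ is admissible for $(c^i,\omega^{i-1})$. Define
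\[
Z:=\sum_{i=1}^n\|z^i\|^2,\qquad Y:=\sum_{i=1}^n\ip{\nu^i/c^i}{d^i}.
\]
The proof uses Lemmas~\ref{lem:local}--\ref{lem:time}, which are proved in the subsections that follow. Each of them relies only on earlier lemmas.

\begin{proof}
The running time is bounded in Lemma~\ref{lem:time}.

Condition on all rounds before $i$. This fixes $\pi_i$ and all the self-play iterates of round $i$. Condition also on the drawn index $t$, which is independent of $\tau_i$. By Lemma~\ref{lem:score},
\begin{equation}\label{eq:meanz}
\EE[z_k]=\ip{r(v^k)}{d^{\pi_i}-d^{\sigma_t}}.
\end{equation}
The maps $w$ and $u$ are linear, so Lemma~\ref{lem:split}(b) gives $\EE[w(z)+u(z)]=d^{\pi_i}-d^{\sigma_t}$ on $\cJ$. Summing over rounds and taking the full expectation,
\begin{equation}\label{eq:unbiased}
\EE[x^n_j+W^n_j]=n\bar d_j\qquad\text{for all }j\in\cJ.
\end{equation}
By Lemma~\ref{lem:split}(a), $x^n$ is a flow of mass $n$.

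Next consider $\Psi^i:=\|W^i\|^2+\|p^i\|_1$. Lemma~\ref{lem:feasible} shows that $p^i$ is positive, so
\[
\Psi^i-\Psi^{i-1}=\psi_t(z)+\|w(z)\|^2+\gamma SAH .
\]
Under the same conditioning as before,
\begin{align*}
\EE\big[\Psi^i-\Psi^{i-1}+\|z\|^2\big]-\gamma SAH
&\overset{\rm(i)}{\le}\ip{\theta_t}{d^{\pi_i}-d^{\sigma_t}}+2\,\EE\|z\|^2\\
&\overset{\rm(ii)}{\le}\ip{\theta_t}{d^{\pi_i}-d^{\sigma_t}}+\alpha\ip{\nu_t/c_t}{d^{\pi_i}+d^{\sigma_t}}\\
&=\ip{f_t}{d^{\pi_i}-d^{\sigma_t}}+2\alpha\ip{\nu_t/c_t}{d^{\sigma_t}}.
\end{align*}
Step (i) uses \eqref{eq:meanz}, the linearity of $\psi_t$, and $\|w(z)\|\le\|z\|$ from Lemma~\ref{lem:split}(a). Step (ii) uses the second moment bound of Lemma~\ref{lem:score}, the inequality $\beta\le2\epsilon\nu_t/c_t$ from Lemma~\ref{lem:critic}(c), and $936\sqrt K\epsilon\le\alpha$.

Now average over $t$. By Lemmas~\ref{lem:md} and~\ref{lem:time}, the first term on the right averages to at most $1/n$. We have $\Psi^0=\gamma SAH$ and $(n+1)\gamma SAH\le1$, so summing over rounds gives
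\[
\EE[\Psi^n+Z]\le2+2\alpha\,\EE[Y].
\]
Lemma~\ref{lem:budget} and the choice of $\alpha$ give $2\alpha Y\le Z/2+O(\alpha D\Lambda/\epsilon^2)$. The variable $Z$ is bounded, so we may subtract $\EE[Z]/2$ from both sides. Since $\alpha/\epsilon^2=O(K\Lambda^3)$,
\begin{equation}\label{eq:potential}
\EE\big[\|W^n\|^2+\|p^n\|_1+Z/2\big]=O(K\Lambda^4D)=O\big(K^2\Lambda^4(|\cJ|+SH)\big).
\end{equation}

The vector $W^n$ is supported on $\cJ$. By Cauchy--Schwarz,
\[
\EE\|W^n\|_1\le\sqrt{|\cJ|\,\EE\|W^n\|^2}=O\big(K\Lambda^2(|\cJ|+SH)\big).
\]
Lemma~\ref{lem:feasible}, the bound $\|\omega^n\|_1\le1+2\eta^2Z$ of Lemma~\ref{lem:budget}, and \eqref{eq:potential} give
\[
2H\,\EE\|x^n_-\|_1\le2\gamma SAH^2+\frac{2Hn^2}{X^3}\,\EE\big[\|p^n\|_1+\|\omega^n\|_1\big]\le1+O\Big(\frac{\Lambda^8}{X}(|\cJ|+SH)\Big)=O(|\cJ|+SH).
\]
Finally, \eqref{eq:unbiased} and Lemma~\ref{lem:round} yield
\[
\sum_{j\in\cJ}\big|\EE[d_j^{\widehat\pi}]-\bar d_j\big|\le\frac{\EE\|W^n\|_1+2H\,\EE\|x^n_-\|_1}{n}=O\Big(\frac{K\Lambda^2(|\cJ|+SH)}{n}\Big).\qedhere
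\]
\end{proof}

\subsection{Properties of the Multiscale Basis}

Throughout this subsection, $\kappa>0$ is arbitrary.

\subsubsection{Lemma~\ref{lem:local} and Its Proof}

\begin{lemma}\label{lem:local}
Let $b$ have window $[h_0,h_1]$, and let $v=(r,V)$ be $v^k$ or $g^k$ for some $k\in b$. Then $r$ and $q(v)$ vanish at all steps outside the window. Also $V_{h_1+1}=0$, and $V_{h_0}=0$ unless $h_0=1$. Furthermore, every $\Delta\in\RR^{\cZ}$ satisfies
\begin{equation}\label{eq:bessel}
\sum_k\ip{r(v^k)}{\Delta}^2\le\|\Delta\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The reward coordinates come first and are mutually orthogonal, so the support claims hold for reward blocks.

Consider the block of $V_m$, and let $\ell=\ell(m)$. Call a coordinate \emph{inner} if it is a reward coordinate at a step in the window, or a coordinate of $V_h$ with $|h-m|<\ell$. A coordinate of $V_h$ affects $q$ only at steps $h-1$ and $h$. Hence every combination of inner coordinates satisfies the support claims.

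Now take a coordinate that is not inner and precedes $k$. If it is a reward coordinate, its step is outside the window. Otherwise it belongs to some $V_h$ with $\ell(h)\le\ell$ and $|h-m|\ge\ell$. Both $m-\ell$ and $m+\ell$ are divisible by $2\ell$, so in fact $|h-m|>\ell$. The steps $h-1$ and $h$ are then outside the window. In either case the coordinate is orthogonal to all inner coordinates. It follows that the $k$th Gram--Schmidt vector is a combination of inner coordinates. The same argument applies within $\cV_0$.

For the last claim, $\|r(v(z))\|\le\|v(z)\|_\kappa=\|z\|$ for every $z$. The adjoint of $z\mapsto r(v(z))$ therefore has norm at most one, which is \eqref{eq:bessel}.
\end{proof}

\subsubsection{Lemma~\ref{lem:score} and Its Proof}

\begin{lemma}\label{lem:score}
Every block and every trajectory satisfy $\|\zeta_b(\tau)\|\le9\sqrt{L_b}$. If $\tau\sim\pi$ and $\tau'\sim\sigma$ for arbitrary policies, then $z=\zeta(\tau)-\zeta(\tau')$ satisfies
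\[
\EE[z_k]=\ip{r(v^k)}{d^\pi-d^\sigma},\qquad \EE\|z\|^2\le234\sqrt K\,\ip{\beta}{d^\pi+d^\sigma}.
\]
\end{lemma}

\begin{proof}
Fix $b$ and drop it from the notation. Let $Q:=R+\partial V$, whose components are $q(v^k)$ for $k\in b$. A subscript $h$ will denote evaluation at step $h$ of $\tau$. The time $h_*$ is a stopping time for the filtration $\mathcal F_h$ generated by $(s_1,a_1,\dots,s_h)$.

\emph{Boundedness.} Apply \eqref{eq:bessel} to the indicator of a segment of $\tau$. This shows that the sum of $R_h$ over any part of the window has norm at most $B$. In particular $\|\bar Q_h\|\le5B$. By the definition of $h_*$,
\[
\Sigma:=\sum_{h_0\le h<h_*}\|\bar Q_h\|\le B+5B .
\]
The other two terms of \eqref{eq:zeta} have norms at most $B$ and $2B$. Thus $\|\zeta\|\le9B$.

\emph{Mean.} Rearranging \eqref{eq:zeta} gives
\[
\zeta=\sum_{h=h_0}^{h_1}R_h-\bar V_{h_0}+\sum_{h_0\le h<h_*}\big(\EE[\bar V_{h+1}\mid\mathcal F_h,a_h]-\bar V_{h+1}\big).
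\]
The last sum has mean zero. By Lemma~\ref{lem:local}, either $\bar V_{h_0}=0$ or $h_0=1$. In both cases $\EE[\bar V_{h_0}]$ does not depend on the policy, so it cancels in $\EE[z]$. This proves the formula for the mean.

\emph{Second moment.} Let $\mu_\pi:=\EE_\pi\sum_{h=h_0}^{h_1}\|Q_h\|$, and let $E$ be the event that $\|V_{h_*}\|>2B$. Since $V_{h_1+1}=0$, telescoping gives
\[
V_{h_*}=\EE\Big[\sum_{h_*\le h\le h_1}(R_h-Q_h)\,\Big|\,\mathcal F_{h_*}\Big].
\]
On $E$ we therefore have $\|V_{h_*}\|/2\le\|V_{h_*}\|-B\le\EE[\sum_{h\ge h_*}\|Q_h\|\mid\mathcal F_{h_*}]$. Hence
\begin{equation}\label{eq:overshoot}
\EE\big[\|V_{h_*}\|\mathbf 1_E\big]\le2\mu_\pi,\qquad B\Pr[E]\le\mu_\pi .
\end{equation}
For $h<h_*$ we have $\bar V_h=V_h$, and so $\bar Q_h=Q_h-\EE[V_{h+1}-\bar V_{h+1}\mid\mathcal F_h,a_h]$. For such $h$, the difference $V_{h+1}-\bar V_{h+1}$ is nonzero only if $h_*=h+1$ and $E$ occurs. By Jensen's inequality and \eqref{eq:overshoot}, $\EE[\Sigma]\le3\mu_\pi$.

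It remains to bound the last two terms of \eqref{eq:zeta}. They vanish if $h_*=h_1+1$. On $E$ their total norm is at most $B$, because $\bar V_{h_*}=0$. In the remaining case $\Sigma>B$, so their total norm is at most $3B\le3\Sigma$. Thus $\|\zeta\|\le4\Sigma+B\mathbf 1_E$. This gives $\EE\|\zeta\|\le13\mu_\pi$, and hence $\EE\|\zeta\|^2\le117B\mu_\pi$.

Finally we sum over blocks. At each triple $j$, at most $K$ blocks have $Q_b(j)\ne0$, by Lemma~\ref{lem:local}. Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\sum_b\sqrt{L_b}\,\|Q_b(j)\|\le\sqrt K\beta_j .
\end{equation}
So the full score satisfies $\EE\|\zeta(\tau)\|^2\le117\sqrt K\ip{\beta}{d^\pi}$, and likewise for $\tau'$. The claim follows from $\|z\|^2\le2\|\zeta(\tau)\|^2+2\|\zeta(\tau')\|^2$.
\end{proof}

\subsubsection{Lemma~\ref{lem:split} and Its Proof}

\begin{lemma}\label{lem:split}
The maps in \eqref{eq:split} have the following properties.
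\begin{enumerate}[label=(\alph*)]
\item For every $z$, the vector $u(z)$ is a circulation, and $\|w(z)\|^2+\sum_ju(z)_j^2/\kappa_j\le\|z\|^2$.
\item If $z_k=\ip{r(v^k)}{\Delta}$ for all $k$, then $w(z)+u(z)=\Delta$ on $\cJ$.
\item If $\|z_b\|\le18\sqrt{L_b}$ for every block $b$, then $|u(z)_j|\le36K\kappa_j\beta_j$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=v(z)$ and $v^\perp=v-\Pi_0v$. Then $w(z)=r(v^\perp)$ and $u(z)=\kappa q(v^\perp)$.

(a) For every $V'$ we have $\ip{u(z)}{\partial V'}=\ip{v^\perp}{(0,V')}_\kappa=0$, so $u(z)$ is a circulation. The left side of the inequality equals $\|v^\perp\|_\kappa^2$, which is at most $\|v\|_\kappa^2=\|z\|^2$.

(b) The identity $\ip{v}{v'}_\kappa=\ip{r(v')}{\Delta}$ holds when $v'$ is a basis vector, and hence for all $v'\in\cV$. Taking $v'\in\cV_0$ shows that $v=v^\perp$. Taking $v'=(r',0)$ then gives $\ip{w(z)+u(z)}{r'}=\ip{\Delta}{r'}$ for all $r'$ supported on $\cJ$.

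(c) By \eqref{eq:cs}, $|q(v)_j|\le18\sqrt K\beta_j$.

To bound the projection, fix a block $b$ and a vector $g^l$ with $l\in b$. Let $k\in b'$, where $I_{b'}\not\subseteq I_b$. If the two windows are disjoint, then $\ip{v^k}{g^l}_\kappa=0$ by Lemma~\ref{lem:local}. Otherwise $b'$ has a higher level than $b$. Then $g^l$ lies in the span of the coordinates preceding $k$, and again $\ip{v^k}{g^l}_\kappa=0$. Bessel's inequality now gives
\[
\sum_{l\in b}\ip{v}{g^l}_\kappa^2\le\sum_{b':\,I_{b'}\subseteq I_b}\|z_{b'}\|^2\le18^2KL_b ,
\]
where the last step uses that the windows within each level are disjoint. Since $\Pi_0v=\sum_l\ip{v}{g^l}_\kappa\,g^l$,
\[
|q(\Pi_0v)_j|\le18\sqrt K\sum_b\Big(L_b\sum_{l\in b}q(g^l)_j^2\Big)^{1/2}\le18K\beta_j ,
\]
because at most $K$ terms of the sum are nonzero. Adding the two bounds proves (c).
\end{proof}

\subsection{Bounding the Critic's Price}

\subsubsection{Lemma~\ref{lem:critic} and Its Proof}

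\begin{lemma}\label{lem:critic}
Let $c>0$ and $\omega\ge\gamma\mathbf 1$.
\begin{enumerate}[label=(\alph*)]
\item The function $F$ is nondecreasing, concave and differentiable, with $\partial F/\partial\kappa_j=\beta_j^2\le D/\kappa_j$. If $\kappa\le a\kappa'$ for some $a\ge1$, then $F(\kappa)\le F(\kappa')+D\log a$.
\item The function $\Phi_c$ is convex, and \eqref{eq:critic} has a minimizer with $\nu_j\le\max\{\omega_j,D/\epsilon^2\}$ for all $j$.
\item If $\nu$ is admissible, then $\beta\le2\epsilon\nu/c$ at $\kappa=c^2/\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
We write the argument for $\lambda_k$. It is identical for $\lambda_k^0$. Let $\cV_{\le k}$ be the span of the first $k$ coordinates, and let $v_k$ denote the $k$th coordinate of $v$.

(a) By the definition of Gram--Schmidt,
\[
\lambda_k(\kappa)=\min\big\{\|v\|_\kappa^2:\ v\in\cV_{\le k},\ v_k=1\big\},
\]
and the minimizer is $\sqrt{\lambda_k}\,v^k$. This is a minimum of nondecreasing affine functions of $\kappa$ with nonnegative constant terms. So $\lambda_k$ is nondecreasing and concave, and $\lambda_k(a\kappa')\le a\lambda_k(\kappa')$ for $a\ge1$. It is smooth because it is a ratio of leading minors of the Gram matrix. Differentiating at the minimizer gives $\partial\log\lambda_k/\partial\kappa_j=q(v^k)_j^2$, and $\kappa_jq(v^k)_j^2\le\|v^k\|_\kappa^2=1$. Taking logarithms and summing with weights $L_k$ proves (a).

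(b) Since $\min_{t>0}(t^2\lambda-2\log t)=1+\log\lambda$,
\[
1+\log\lambda_k(c^2/\nu)=\min_{v\in\cV_{\le k},\ v_k>0}\Big\{\|r(v)\|^2+\sum_j\frac{c_j^2\,q(v)_j^2}{\nu_j}-2\log v_k\Big\}.
\]
The expression in braces is jointly convex in $(v,\nu)$, so its minimum over $v$ is convex in $\nu$. Hence $\Phi_c$ is convex. By (a),
\begin{equation}\label{eq:grad}
\frac{\partial\Phi_c}{\partial\nu_j}=\epsilon^2-\frac{\kappa_j\beta_j^2}{\nu_j}\in\Big[\epsilon^2-\frac D{\nu_j},\ \epsilon^2\Big].
\end{equation}
This derivative is positive whenever $\nu_j>D/\epsilon^2$. The minimum is therefore attained in the stated compact box.

(c) Doubling $\nu_j$ preserves the constraint $\nu\ge\omega$ and halves $\kappa_j$. By the concavity of $F$, it changes $\Phi_c$ by at most $\epsilon^2\nu_j-\kappa_j\beta_j^2/2$. By admissibility, the change is at least $-\epsilon^2\gamma\ge-\epsilon^2\nu_j$. Hence $\kappa_j\beta_j^2\le4\epsilon^2\nu_j$. Substituting $\kappa_j=c_j^2/\nu_j$ gives the claim.
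\end{proof}

\subsubsection{Lemma~\ref{lem:budget} and Its Proof}

\begin{lemma}\label{lem:budget}
On every run of the algorithm, $\|\omega^n\|_1\le1+2\eta^2Z$ and $Y\le800\Lambda^3Z+O(D\Lambda/\epsilon^2)$.
\end{lemma}

\begin{proof}
The sequence $\omega^i$ is nondecreasing, and $\|\omega^0\|_1\le1$. Since $\omega^{i-1}\le\nu^i$, Lemma~\ref{lem:split}(a) gives
\[
\|\omega^i\|_1-\|\omega^{i-1}\|_1\le2\eta^2\sum_j\nu^i_j(y^i_j)^2=2\eta^2\sum_j\frac{u(z^i)_j^2}{\kappa^i_j}\le2\eta^2\|z^i\|^2 .
\]
Summing over $i$ proves the first claim.

For the second, set $\omega^{-1}:=\omega^0$ and $\Gamma_i:=\min_{\nu\ge\omega^{i-1}}\Phi_{c^i}(\nu)$ for $0\le i\le n$. Fix $i\ge1$ and define
\[
\nu':=\frac{c^{i-1}}{c^i}\,\nu^i+\frac{d^i}{c^i}\,\omega^{i-1}.
\]
Each coordinate of $\nu'$ is a convex combination of those of $\nu^i$ and $\omega^{i-1}$, so $\nu'\ge\omega^{i-1}\ge\omega^{i-2}$. Also $(c^{i-1})^2/\nu'\le c^{i-1}c^i/\nu^i\le\kappa^i$. The monotonicity of $F$ and the admissibility of $\nu^i$ give
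\begin{align*}
\Gamma_{i-1}\le\Phi_{c^{i-1}}(\nu')&\le\Phi_{c^i}(\nu^i)-\epsilon^2\ip{\nu^i-\omega^{i-1}}{d^i/c^i}\\
&\le\Gamma_i+\epsilon^2\gamma-\epsilon^2\ip{\nu^i-\omega^{i-1}}{d^i/c^i}.
\end{align*}
We have $d^i_j/c^i_j\le\log(c^i_j/c^{i-1}_j)$, so $\sum_id^i_j/c^i_j\le\log(c_j^n/\gamma)\le3\Lambda$. Summing the previous display over $i$ therefore gives
\begin{equation}\label{eq:Y}
Y\le\epsilon^{-2}(\Gamma_n-\Gamma_0)+1+3\Lambda\|\omega^n\|_1 .
\end{equation}
Evaluating at $\nu=\omega^n$ gives $\Gamma_n\le\epsilon^2\|\omega^n\|_1+F(X^4\mathbf 1)$. By Lemma~\ref{lem:critic}(b), $\Gamma_0\ge F(\gamma^2\epsilon^2D^{-1}\mathbf 1)$. Lemma~\ref{lem:critic}(a) then yields
\[
\Gamma_n-\Gamma_0\le\epsilon^2\|\omega^n\|_1+D\log(X^8D/\epsilon^2)=\epsilon^2\|\omega^n\|_1+O(D\Lambda).
\]
Substituting into \eqref{eq:Y} gives $Y\le4\Lambda(1+2\eta^2Z)+O(D\Lambda/\epsilon^2)$. The claim follows because $8\Lambda\eta^2=800\Lambda^3$.
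\end{proof}

\subsection{Nonnegativity and Running Time}

\subsubsection{Lemma~\ref{lem:feasible} and Its Proof}

\begin{lemma}\label{lem:feasible}
On every run, $|\eta y^i_j|\le1/2$ and $p^i_j\ge\gamma$ for all $i$ and $j$. Moreover,
\[
(x^n_-)_j\le\gamma+n^2\,\frac{p^n_j+\omega^n_j}{X^3}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:score}, $\|z^i_b\|\le18\sqrt{L_b}$. Lemmas~\ref{lem:split}(c) and~\ref{lem:critic}(c) then give
\[
|y^i_j|\le36K\,\frac{c^i_j\beta_j}{\nu^i_j}\le72K\epsilon\le\frac1{2\eta}.
\]
The bound $p^i_j\ge\gamma$ follows by induction.

Fix $j$ and drop it from the notation. We have $x^n=c^n-\gamma+\sum_ic^iy^i$. Since $\gamma\le c^i\le n+1$ and $|y^i|\le1/20$, it always holds that $x^n\ge-n^2$. This proves the claim if $p^n$ or $\omega^n$ exceeds $X^3$.

Suppose now that both are at most $X^3$. Once $p$ exceeds $X^3$ it never decreases, so $\widetilde p=p$ in every round. For $|t|\le1/2$ we have $\log(1-t)\ge-t-t^2$ and $\log(1+2t^2)\ge t^2$. Hence, for every $1\le k\le n$,
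\[
X^6\ge p^n\omega^n\ge\gamma^2\prod_{i=k}^n(1-\eta y^i)\big(1+2\eta^2(y^i)^2\big)\ge X^{-4}\exp\Big(-\eta\sum_{i=k}^ny^i\Big).
\]
As $\eta=10\log X$, this means that $\sum_{i=k}^ny^i\ge-1$. The sequence $c^i$ is nondecreasing, so summation by parts gives
\[
\sum_{i=1}^nc^iy^i=c^1\sum_{i=1}^ny^i+\sum_{k=2}^n(c^k-c^{k-1})\sum_{i=k}^ny^i\ge-c^n .
\]
Thus $x^n\ge-\gamma$.
\end{proof}

\subsubsection{Lemma~\ref{lem:time} and Its Proof}

\begin{lemma}\label{lem:time}
There is an absolute constant $C_1$ such that $\|f_t\|_\infty\le C_1X^6$ throughout the run, whatever the values of $T$ and $\xi$. With $T$ as in Section~\ref{sec:alg}, the algorithm takes $\mathrm{poly}(X)$ operations.
\end{lemma}

\begin{proof}
Every score difference satisfies $\|z^i\|^2\le18^2\sum_bL_b\le324HK$. By Lemmas~\ref{lem:split}(a) and~\ref{lem:budget}, throughout the run
\[
\|W\|\le18n\sqrt{HK},\qquad\|\omega\|_1\le1+648\eta^2nHK .
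\]
Admissibility and $c_t\ge\gamma\mathbf 1$ now give $\|\nu_t/c_t\|_\infty=O(X^3\Lambda^8)$.

For every coefficient vector $z$, Lemma~\ref{lem:split}(a) and $\nu_t\ge\gamma\mathbf 1$ give $\|u(z)/c_t\|_\infty\le X\|z\|$. Since $0\le\widetilde p_j\le X^3$, it follows that $|\psi_t(z)|\le(2\|W\|+\eta X^5)\|z\|$. The $j$th entry of $\theta_t$ is $\psi_t$ evaluated at $(r(v^k)_j)_k$, and this vector has norm at most one by \eqref{eq:bessel}. So $\|\theta_t\|_\infty=O(\Lambda X^5)$, which proves the bound on $f_t$.

For a given $\kappa$, we can compute the two bases, the quantities $F$ and $\beta$, and the maps $w$ and $u$ by Gram--Schmidt in dimension at most $2SAH$. Scores take one pass over the trajectory per block. Occupancies and action values are computed by dynamic programming.

It remains to find an admissible $\nu$. By Lemma~\ref{lem:critic}(b), this means minimizing a convex function over a box of diameter $\mathrm{poly}(X)$. By \eqref{eq:grad}, the gradient is computable and has norm $\mathrm{poly}(X)$ on the box. The required accuracy $\epsilon^2\gamma$ is $1/\mathrm{poly}(X)$. Projected gradient descent with averaging therefore succeeds in $\mathrm{poly}(X)$ steps. There are $nT=\mathrm{poly}(X)$ self-play iterations in total.
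\end{proof}

\section{Proof of Corollary~\ref{cor:main} and the Lower Bound}\label{app:cor}

\begin{proof}
Let $N_1=\lfloor N/2\rfloor$ and $d=d^{\piE}$. Condition on the first $N_1$ demonstrations, which fixes $\cJ$. Since $0\le r^\star\le1$,
\[
\EE[\subopt(\widehat\pi)\mid\cJ]\le\sum_{j\in\cJ}\big|d_j-\EE[d_j^{\widehat\pi}\mid\cJ]\big|+\sum_{j\notin\cJ}d_j .
\]
Theorem~\ref{thm:main} bounds the first sum, with $n=N-N_1\ge N/2$. We also have $\EE|\cJ|\le\sum_j\min\{1,N_1d_j\}\le\mathsf m$, and
\[
\EE\sum_{j\notin\cJ}d_j=\sum_jd_j(1-d_j)^{N_1}\le\sum_j\min\Big\{d_j,\frac1{N_1+1}\Big\}\le\frac{2\mathsf m}N .
\]
Together these bounds give $\EE[\subopt(\widehat\pi)]\le\varepsilon_N$.

(a) The quantity $\mathsf m$ is at most the size of the support of $d$. This is at most $SH$ for a deterministic Markov expert and at most $SAH$ in general.

(b) If the expert is optimal, then $\subopt(\widehat\pi)\ge0$. The claim follows from Markov's inequality.

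(c) Before each step, insert a dummy step at which every action leaves the state unchanged. In the demonstrations, record a fixed action $a_0$ at every dummy step. Apply Theorem~\ref{thm:main} to all $N$ demonstrations in this MDP of horizon $2H$, with $\cJ$ the set of $SH$ dummy triples whose action is $a_0$. Return the resulting policy restricted to the original steps.

The expert's occupancy of a triple in $\cJ$ equals its probability of the corresponding state at the corresponding original step. The learner's probability of that state is at least its occupancy of the triple. Since rewards lie in $[0,1]$, the bound of Theorem~\ref{thm:main} also bounds the expected suboptimality.
\end{proof}

\paragraph{The lower bound.} The following missing-mass argument is in the style of \citet{rajaraman2020}. Make every state absorbing. Give initial probability $1/(N+1)$ to each of $k=\min\{S-1,N\}$ states, and give the remaining probability to one further state. At each state, choose the expert's action independently and uniformly from two actions. Let the reward be one for that action and zero otherwise, so that the expert is deterministic and optimal.

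Each of the $k$ rare states is absent from the data with probability $(1-1/(N+1))^N\ge1/e$. Started from an absent state, any learner earns at most $H/2$ on average over the choice of expert. Some instance therefore has
\[
\EE[\subopt(\widehat\pi)]\ge\frac{kH}{2e(N+1)}=\Omega\big(\min\{H,SH/N\}\big).
\]

\end{document}
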